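Claude

*Autonomous unpublished manuscript*

UDC 519.6

# GAUSS-NEWTON TYPE METHODS BEYOND THE FULL-RANK BALL AND OPTIMAL CONVERGENCE RADII FOR QUADRATIC SYSTEMS

**Abstract.** Let a nonlinear least squares problem in $n$ unknowns have a full-rank solution $x_*$ with $\|F'(x_*)^\dagger\|\le\beta$, and let $F'$ be $L$-Lipschitz within distance $2/(\beta L)$ of $x_*$. The local theory of Gauss-Newton type methods stops at the radius $1/(\beta L)$, where the Jacobian can vanish. We show that, for small residuals, this radius can be exceeded. A number of evaluations of $F$ and $F'$ independent of the dimension yields a bounded list of points, from one of which a two-step Gauss-Newton method converges to $x_*$. If $F''$ has a small Lipschitz constant, the new radii are explicit. For quadratic systems with zero residual and arbitrarily many equations they are optimal. The deterministic cost jumps from $O(1)$ to at least $n$ evaluations at the radius $\sqrt{8/5}/(\beta L)$, and the randomized cost jumps from $O(\log n)$ to $\Omega(n)$ at $\sqrt2/(\beta L)$.

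*Key words.* Least squares problem, Gauss-Newton method, radius of convergence, uniqueness ball, randomized methods, lower complexity bounds.

## 1. Introduction

We study the nonlinear least squares problem
$$\min_{x\in\mathbb R^n}\ \tfrac12\|F(x)\|^2,\qquad F:\mathbb R^n\to\mathbb R^m,\quad m\ge n. \tag{1}$$
With $A^\dagger=(A^TA)^{-1}A^T$, the Gauss-Newton method reads
$$x_{k+1}=x_k-F'(x_k)^\dagger F(x_k). \tag{2}$$
Its two-step modification [3], which goes back to Bartish [2] and Werner [18], is
$$x_{k+1}=x_k-F'(z_k)^\dagger F(x_k),\quad y_{k+1}=x_{k+1}-F'(z_k)^\dagger F(x_{k+1}),\quad z_k=\frac{x_k+y_k}2. \tag{3}$$

Let $x_*$ be a solution with $\|F(x_*)\|\le\alpha$ and $\|F'(x_*)^\dagger\|\le\beta$, and let $L$ and $N$ be Lipschitz constants of $F'$ and $F''$. Iakymchuk, Shakhno and Yarmola [9] proved the local convergence of (3) for zero and small residuals, with a radius below $2/(5\beta L)$. For zero residual, Newton's method and the method (2) have the exact radius $2/(3\beta L)$, whereas the zero is unique within distance $2/(\beta L)$; see [5, 6, 15, 17].

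These convergence proofs bound $F'(x)^\dagger$ throughout a ball, which is possible only below the radius $1/(\beta L)$. At that distance the Jacobian can vanish, as it does for $F(x)=(x^2-1)/2$ at $x=0$. Then (2) and (3) are undefined, and the gradient and Levenberg-Marquardt steps are zero. With one unknown we can try both directions, but with $n$ unknowns a blind search has exponential cost. Our aim is to find out how much of the gap between $1/(\beta L)$ and the uniqueness radius can be covered by any method of moderate cost.

Given an initial point $\bar x$, we precede (3) by the search
$$S_0=\{\bar x\},\qquad S_{j+1}=S_j\cup\{x\pm\tau v:\ x\in S_j,\ v\in E(x)\}. \tag{4}$$
Here $E(x)$ is an orthonormal basis of a subspace $V(x)$ of bounded dimension, built from Jacobians at points near $x$. After a fixed number of steps, (3) is started from each listed point. A list is needed because several solutions can lie equally close to $\bar x$.

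Put $\theta=\alpha\beta^2L$ and $\nu=N/(\beta L^2)$. Suppose that $\|\bar x-x_*\|\le r/(\beta L)$ with $r>1$, and that the Lipschitz conditions hold within distance $2/(\beta L)$ of $x_*$. We prove the following.

- A bounded number of evaluations suffices if $r^2<24(1-\theta)/(15+20\nu)$. With randomization, $O(\log n)$ evaluations suffice if $r^2<6(1-2\theta)/(3+5\nu)$.
- With no condition on $F''$, a bounded number suffices if $r\le1+\varepsilon_0$ and $\theta\le\varepsilon_0$, where $\varepsilon_0>0$ is an absolute constant.
- For $\theta=\nu=0$, the radii $\sqrt{8/5}$ and $\sqrt2$ cannot be improved by any deterministic or, respectively, randomized method with $o(n)$ evaluations. If $\nu$ may be large, the cost is exponential for every $r>\sqrt{8/5}$. The examples have about $n^2$ equations.

Large convergence balls are known for analytic operators and iterations that use derivatives of high order [16]. Tensor methods [13] treat singular Jacobians through low-rank second-order models. Yudin and Gasnikov [19] recently determined the complexity of Gauss-Newton type methods in several classes. Their guarantees for solving a system assume convex structure or a Polyak-Łojasiewicz inequality, which excludes the false stationary points that occur here.

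We borrow three standard tools: the Frank-Wolfe step on positive semidefinite matrices [7, 8], the power method with a random start [10], used as in the search for negative curvature [4], and the hiding arguments of [11, 14].

## 2. Preliminaries

Throughout, $F$ is continuously differentiable, $B(x,r)$ is a closed Euclidean ball, $\rho(x)=\|x-x_*\|$, and $P_V$ is the orthogonal projector onto $V$. Derivatives carry the operator norm. For a symmetric bilinear map $T$, this norm equals $\max_{\|h\|=1}\|T(h,h)\|$.

**Definition 1.** A point $x_*$ is an *admissible solution* if $F'(x_*)^TF(x_*)=0$, $\|F(x_*)\|\le\alpha$, the matrix $F'(x_*)$ has full rank, $\|F'(x_*)^\dagger\|\le\beta$, and
$$\|F'(x)-F'(y)\|\le L\|x-y\|\qquad\text{on }B(x_*,2/(\beta L)). \tag{5}$$

Where stated, we also assume that $F$ is twice differentiable on this ball and
$$\|F''(x)-F''(y)\|\le N\|x-y\|\qquad\text{on }B(x_*,2/(\beta L)). \tag{6}$$
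The conditions with $L$ and $N$ average used in [9] imply (5) and (6) with the constants $L(0+)$ and $N(0+)$, as one sees by cutting a segment into short pieces.

**Definition 2.** An *evaluation* returns $F(x)$ and $F'(x)$ at one point. A *method* knows $\bar x,\alpha,\beta,L,N,r$, computes exactly, and chooses its points by any measurable adaptive rule. It *locates* $x_*$ if one of its points satisfies $\rho(x)<1/(\beta L)$. Output points count as evaluations.

Replacing $F(x)$ by $\beta^2LF(x/(\beta L))$ gives $\beta=L=1$, $\alpha=\theta$ and $N=\nu$. We use this normalization in the lemmas below and in the proofs of Section 3. In Lemmas 1–3, $x_*$ is admissible.

**Lemma 1.** *Let $\theta\le3/8$ and $x_0,y_0\in B(x_*,1/8)$. Then (3) is well defined and $\max\{\rho(x_k),\rho(y_k)\}\le(3/4)^k/8$.*

*Proof.* Let $\rho(x),\rho(z)\le t\le1/8$ and $J=F'(z)$. The singular values of $J$ are at least $1-t$, and
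$$x-J^\dagger F(x)-x_*=J^\dagger\big[J(x-x_*)-F(x)+F(x_*)\big]-(J^TJ)^{-1}(J-F'(x_*))^TF(x_*).$$
The norm of this vector is at most $\frac{3t^2}{2(1-t)}+\frac{\theta t}{(1-t)^2}\le\frac34t$. Apply this bound to both steps of (3). □

Fix a small $\varepsilon>0$. For a point $x\neq x_*$ write $\rho=\rho(x)$ and $u=(x_*-x)/\rho$. We say that a subspace $V$ *captures* $x_*$ at $x$ if $\|P_Vu\|\ge\varepsilon^2$.

**Lemma 2.** *Let $\rho(\bar x)\le r\le\sqrt2$. Suppose that every subspace $V(x)$ used in (4) has dimension at most $d$, and captures $x_*$ whenever $1/8\le\rho(x)\le r$. Take $\tau=\varepsilon^2/(8\sqrt d)$ and $j=\lceil2/\tau^2\rceil$. Then $S_j$ has at most $(2d+1)^j$ points and meets $B(x_*,1/8)$.*

*Proof.* If $1/8\le\rho(x)\le r$, then some $v\in E(x)$ satisfies $|\langle v,x_*-x\rangle|\ge\tau$. For one of the two signs, $\rho(x\pm\tau v)^2\le\rho(x)^2-\tau^2$. Thus the least squared distance to $x_*$ drops by at least $\tau^2$ at each step until the ball is reached. □

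The next construction removes the dependence on the norm of the Jacobian. For a fixed point $x$ put
$$J=F'(x),\qquad M=(I+\varepsilon JJ^T)^{-1/2},\qquad G=MF,\qquad A=G'(x), \tag{7}$$
$$a=Au,\qquad b=G'(x_*)u,\qquad p=\frac{G(x_*)-G(x)}{\rho}. \tag{8}$$
Since $\|M\|\le1$, the map $G$ inherits the Lipschitz conditions of $F$, and $\|G(x_*)\|\le\theta$. Moreover, $\|A\|\le\varepsilon^{-1/2}$.

**Lemma 3.** *Let $\theta\le1$ and $1/8\le\rho\le\sqrt2$. Then*
$$\|G'(x_*)h\|\ge(1-5\varepsilon)\|h\|\ \text{ for all }h,\qquad\|p-a\|\le\rho/2,\qquad\|p-b\|\le\rho/2. \tag{9}$$
*If $V$ contains $A^TG(x)$ and does not capture $x_*$, then, with absolute constants,*
$$\langle G(x),a\rangle=O(\varepsilon),\qquad|\langle p,a\rangle|\le\theta+O(\varepsilon). \tag{10}$$

*Proof.* For a unit vector $h$ let $y=(F'(x_*)^\dagger)^Th$. Then $\|y\|\le1$ and $F'(x_*)^Ty=h$, so $\|J^Ty\|\le3$ and $\|M^{-1}y\|^2\le1+9\varepsilon$. The identity $\langle M^{-1}y,G'(x_*)h\rangle=1$ gives the first bound in (9). The other two hold because $p$ is the mean of the 1-Lipschitz function $t\mapsto G'(x+tu)u$ over $[0,\rho]$.

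Next, $\|G(x)\|\le\theta+\rho\|A\|+\rho^2/2$. Hence $|\langle G(x),a\rangle|\le\varepsilon^2\|A^TG(x)\|=O(\varepsilon)$. Finally,
$$A^TG(x_*)=(I+\varepsilon J^TJ)^{-1}(J-F'(x_*))^TF(x_*)$$
has norm at most $\theta\rho$. This proves (10). □

**Lemma 4.** *Let $T$ be a symmetric bilinear map with $\|T\|\le1$. Let $w_1,\dots,w_k$ be orthonormal, and let $t_i\ge0$, $\sum t_i\le1$. Then*
$$\Big\|\sum_it_iT(w_i,w_i)\Big\|^2+2\sum_{i\ne j}t_it_j\|T(w_i,w_j)\|^2\le1. \tag{11}$$

*Proof.* Let $\xi=\sum\pm\sqrt{t_i}\,w_i$ with independent random signs. Then $\|\xi\|\le1$, and the left-hand side of (11) equals $\mathbb E\|T(\xi,\xi)\|^2$. □

The last lemma shows that there is only one way for the Jacobian to vanish at distance exactly 1.

**Lemma 5.** *Let $\|u\|=1$, and let $\Gamma$ have a 1-Lipschitz derivative on $B(u/2,1/2)$. Suppose that $\Gamma(0)=0$, $\Gamma'(0)=0$ and $\|\Gamma'(u)h\|\ge\|h\|$ for all $h$. Then $S=\Gamma'(u)$ is an isometry, and*
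$$\Gamma(c)=S\big(\langle c,u\rangle c-\tfrac12\|c\|^2u\big)\qquad\text{on }B(u/2,1/2).$$

*Proof.* The Lipschitz condition gives $\|S\|\le1$, so $S$ is an isometry. Take $c$ on the boundary of the ball and put $d=u-c$. Then $d$ also lies on the boundary, $c\perp d$ and $\|c-d\|=1$.

The function $g=\langle\Gamma,S(c-d)\rangle$ has a 1-Lipschitz gradient, with $\nabla g(0)=0$ and $\nabla g(u)=c-d$. Taylor's formula at $0$ and at $u$ yields
$$g(c)-g(0)\le\tfrac12\|c\|^2,\qquad g(u)-g(c)\le-\tfrac12\|d\|^2,$$
$$g(d)-g(u)\le-\tfrac12\|c\|^2,\qquad g(0)-g(d)\le\tfrac12\|d\|^2.$$
Both sides add up to zero, so all four are equalities. Since $\|\Gamma'(tc)c\|\le t\|c\|^2$, the first equality forces $\Gamma'(tc)c=t\|c\|^2S(c-d)$ for $0\le t\le1$. Integrate in $t$ and use $\|c\|^2=\langle c,u\rangle$. The segments $[0,c]$ cover the ball. □

## 3. Local Convergence Analysis of Method (3)–(4)

In this section we construct the subspaces $V(x)$, first under both Lipschitz conditions and then under (5) alone. We call a list *complete* for a set of solutions if, for each of them, the method (3) started at some listed point $x_0=y_0$ is well defined and satisfies
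$$\max\{\rho(x_k),\rho(y_k)\}\le\frac{(3/4)^k}{8\beta L}.$$

**Theorem 1.** *Let $r>1$, and consider the admissible solutions in $B(\bar x,r/(\beta L))$ that satisfy (6). Below, $C$ depends only on $r,\theta,\nu$.*

*(a) If*
$$r^2<\frac{24(1-\theta)}{15+20\nu}, \tag{12}$$
*then a deterministic search (4) with at most $C$ evaluations returns a list of at most $C$ points that is complete for these solutions.*

*(b) If*
$$r^2<\frac{6(1-2\theta)}{3+5\nu} \tag{13}$$
*and $0<\zeta\le1/2$, then a randomized search (4) with at most $C\log(n/\zeta)$ evaluations returns such a list with probability at least $1-\zeta$.*

The idea is as follows. If the gradient misses the direction $u$ to the solution, then $Au$ is short. Any other direction $w$ with a short image must regain length on the way to $x_*$, so $G''(x)(w,u)$ is long. We repeatedly choose new directions that resemble $u$ in these respects. By Lemma 4, only boundedly many of them can be mutually orthogonal.

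*Proof.* Put $\omega=\nu r^2/2$ and $s=1-\omega/3$. Either hypothesis implies $r<\sqrt2$, $\theta<3/8$ and $\omega<3/10$. Let $\mu=0$ in case (a). In case (b), define $\mu\ge0$ by
$$\mu^2=\max\Big\{0,\ \frac{4-r^2-16\theta}3-\frac{20}9\omega\Big\}.$$
Set
$$\Delta=(1-\omega)^2-\frac{r^2-s^2+4\theta}3+\frac{\mu^2-r^2}2\ \ge\ \frac43(1-\theta)-\frac{20}9\omega-\frac56r^2+\frac{\mu^2}2. \tag{14}$$
In case (a), the right-hand side is positive by (12). In case (b), it is at least $2-4\theta-\frac{10}3\omega-r^2$, which is positive by (13). We take $\varepsilon$ sufficiently small in terms of $r,\theta,\nu$. The constants in $O(\varepsilon)$ depend only on these three numbers.

*Step 1. The subspace.* At a point $x$, use the notation (7). Let $T=G''(x)$ and $q=-G(x)/\|G(x)\|$, taking any unit vector if $G(x)=0$. Define the symmetric matrix $H$ by $w^THw=\langle T(w,w),q\rangle$.

Start from $V_0=\operatorname{span}\{A^TG(x)\}$ and $Q_0=0$, and let $K=\lceil\varepsilon^{-3}\rceil$. For $k=0,\dots,K-1$, choose a unit vector $w_{k+1}\perp V_k$ that maximizes, to within $\varepsilon$, the quadratic form of
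$$C_k=r^2Q_k+\mu rH-A^TA \tag{15}$$
over such vectors. Then put
$$D_{k+1}=\frac{G'(x+\varepsilon w_{k+1})-A}{\varepsilon},\qquad Q_{k+1}=(1-\varepsilon)Q_k+\varepsilon D_{k+1}^TD_{k+1},$$
$$V_{k+1}=V_k+\operatorname{span}\{w_{k+1},\ D_{k+1}^TAw_{k+1}\}.$$
Return $V(x)=V_K$, stopping earlier if the whole space is reached. Its dimension is at most $2K+1$. Far from the solutions an operation may be undefined; in that case return $\{0\}$.

Let $x_*$ be one of the solutions considered, and let $1/8\le\rho\le r$. Then $\|D_i\|\le1$ and $\|D_i-T(w_i,\cdot)\|\le\nu\varepsilon/2$. In Steps 2–4 we assume that $V(x)$ does not capture $x_*$ and derive a contradiction.

*Step 2. The direction $u$.* The error bound for the trapezoidal rule gives $\|a+b-2p\|\le\nu\rho^2/6\le\omega/3$. Together with (9), this yields
$$\|2p-a\|^2\ge s^2-O(\varepsilon),\qquad\|2p-2a\|^2\le r^2.$$
Expand both squares, eliminate first $\|p\|^2$ and then $\|a\|^2$, and use (10):
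$$\|a\|^2\le\frac{r^2-s^2+4\theta}3+O(\varepsilon),\qquad4\|p\|^2\ge\frac{4s^2-r^2-8\theta}3-O(\varepsilon). \tag{16}$$

We also claim that
$$\mu r\,u^THu\ge\mu^2-O(\varepsilon). \tag{17}$$
We may assume $\mu>0$, so that $\theta<1/4$. If $\rho\le5/8$, then (9) gives
$$\langle p,a\rangle\ge\|p\|(\|p\|-\rho/2)\ge33/128-O(\varepsilon),$$
contrary to (10). Hence $\rho>5/8$ and $4\theta^2/\rho^2\le8\theta/3$.

Define $\sigma>0$ by $\sigma^2=(4s^2-r^2-16\theta)/3$. We have $\mu^2+4\omega/3\le\sigma^2\le1$, which implies $\sigma-2\omega/3\ge\mu$. By (16),
$$4\big(\|p\|^2-\theta^2/\rho^2\big)\ge\sigma^2-O(\varepsilon).$$
With $\lambda=\|G(x)\|/\rho$ we have $\|p-\lambda q\|\le\theta/\rho$. Therefore $\lambda\ge\|p\|-\theta/\rho$ is bounded away from zero, and (10) gives $\langle a,q\rangle=O(\varepsilon)$. Squaring the inequality for $p-\lambda q$, we obtain
$$2\langle p,q\rangle\ge\lambda+\frac{\|p\|^2-\theta^2/\rho^2}{\lambda}\ge\sigma-O(\varepsilon).$$
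Taylor's formula gives $\|2(p-a)-\rho T(u,u)\|\le2\omega/3$. Thus $\rho\,u^THu\ge\mu-O(\varepsilon)>0$, and (17) follows because $\rho\le r$.

*Step 3. The directions $w_i$.* By (9) and Taylor's formula for $G'$,
$$\|Aw_i+\rho D_iu\|\ge1-\omega-O(\varepsilon).$$
Since $D_i^TAw_i\in V(x)$, we have $|\langle Aw_i,D_iu\rangle|\le\varepsilon^{3/2}$. Squaring, we get
$$\|Aw_i\|^2+r^2\|T(w_i,u)\|^2\ge(1-\omega)^2-O(\varepsilon). \tag{18}$$

*Step 4. A potential function.* Let $T_1,\dots,T_m$ be the matrices of the components of $T$. For symmetric matrices $X,Y$ put $\Psi(X,Y)=\sum_l\operatorname{tr}(T_lXT_lY)$. This is a symmetric bilinear form with $\Psi(vv^T,ww^T)=\|T(v,w)\|^2$. On positive semidefinite matrices of trace at most 1, its values lie in $[0,1]$.

Let $X_k=\sum_{i\le k}t_iw_iw_i^T$ with $t_i=\varepsilon(1-\varepsilon)^{k-i}$. Define
$$\Phi(X)=\tfrac12r^2\Psi(X,X)+\operatorname{tr}\big((\mu rH-A^TA)X\big),$$
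and let
$$\Lambda_k(Y)=r^2\Psi(X_k,Y)+\operatorname{tr}\big((\mu rH-A^TA)Y\big)$$
be its derivative at $X_k$. For every unit vector $w$ we have $\Lambda_k(ww^T)=w^TC_kw+O(\varepsilon)$.

Suppose $k\ge\varepsilon^{-2}$, so that $\sum t_i\ge1-\varepsilon$. From (16)–(18),
$$\Lambda_k(uu^T)\ge(1-\omega)^2-\operatorname{tr}(A^TAX_k)+\mu^2-\frac{r^2-s^2+4\theta}3-O(\varepsilon).$$
Put $\eta=\operatorname{tr}(HX_k)$. The vectors $w_i$ are orthonormal and $\sum t_i^2\le\varepsilon$, so Lemma 4 gives $\Psi(X_k,X_k)\le(1-\eta^2)/2+\varepsilon$. Since $\mu r\eta-r^2\eta^2/2\le\mu^2/2$,
$$\Lambda_k(X_k)\le\frac{r^2+\mu^2}2-\operatorname{tr}(A^TAX_k)+O(\varepsilon).$$
Subtracting, we find $\Lambda_k(uu^T-X_k)\ge\Delta-O(\varepsilon)$.

The normalized projection of $u$ onto $V_k^\perp$ is within $2\varepsilon^2$ of $u$, and $\|C_k\|\le4+1/\varepsilon$. By the choice of $w_{k+1}$, the matrix $Y=w_{k+1}w_{k+1}^T-X_k$ therefore satisfies $\Lambda_k(Y)\ge\Delta-O(\varepsilon)$. As $X_{k+1}=X_k+\varepsilon Y$ and $\Psi(Y,Y)\ge-2$,
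$$\Phi(X_{k+1})-\Phi(X_k)=\varepsilon\Lambda_k(Y)+\tfrac12r^2\varepsilon^2\Psi(Y,Y)\ge\varepsilon\Delta/2.$$
Over the range $\varepsilon^{-2}\le k<K$, the potential grows by at least $\Delta/(4\varepsilon^2)$. For small $\varepsilon$ this contradicts $|\Phi(X_k)|\le3+1/\varepsilon$.

So $V(x)$ captures $x_*$, and Lemmas 1 and 2 give a complete list of bounded length.

*Step 5. The cost.* In case (a), the matrix (15) is known. Each $w_{k+1}$ is found from a symmetric eigenvalue problem, and $V(x)$ costs at most $K+1$ evaluations.

In case (b), let $c=5+1/\varepsilon$. Apply the power method to the compression of $C_k+cI$ to $V_k^\perp$, whose spectrum lies in $[1,2c]$. With probability at least $1-\zeta'$, a uniformly random unit starting vector has a component of size at least $\zeta'/\sqrt n$ along a top eigenvector. After $l$ normalized steps, the eigenvalues more than $\varepsilon/2$ below the top one then carry total squared weight at most
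$$n(\zeta')^{-2}\big(1-\varepsilon/(4c)\big)^{2l}.$$
Thus $l=O(\log(n/\zeta'))$ steps give accuracy $3\varepsilon/4$.

For a unit vector $v$, one evaluation provides $(G'(x+hv)-A)^Tq/h$, which differs from $Hv$ by at most $\nu h/2$. A normalized power step is $4c$-Lipschitz on the unit sphere. Hence $h=(n/\zeta')^{-O(1)}$ keeps the additional error below $\varepsilon/4$. The whole search uses the power method a bounded number of times, so we may take $\zeta'$ to be a constant multiple of $\zeta$. □

**Corollary 1.** *Under the hypotheses of Theorem 1(b), a complete list of bounded length can be computed deterministically in a bounded number of rounds, each with at most $n$ simultaneous evaluations.*

*Proof.* The evaluations at $x+he_1,\dots,x+he_n$ determine $H$ to within $\sqrt n\,\nu h/2$. □

For zero residual and under (5), (6), the method (3) converges near $x_*$ with order at least $1+\sqrt2$ [9, Corollary 2]. This gives

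**Corollary 2.** *If $\alpha=0$, the sequences provided by Theorem 1 converge to their solutions with order at least $1+\sqrt2$.*

The radius $1/(\beta L)$ can be exceeded even without the condition (6).

**Theorem 2.** *There are absolute constants $\varepsilon_0>0$ and $C$ with the following property. If $\theta\le\varepsilon_0$, then a deterministic search (4) with at most $C$ evaluations returns a list of at most $C$ points that is complete for all admissible solutions in $B(\bar x,(1+\varepsilon_0)/(\beta L))$.*

*Proof.* Use (7) and (8). Let $U$ be the span of the right singular vectors of $A$ with singular values at most $\varepsilon^{1/4}$. If $\dim U\le1$, put $V(x)=U+\operatorname{span}\{A^TG(x)\}$. Otherwise, choose any unit vector $w\in U$ and evaluate $A_1=G'(x+0.3w)$. Let $w'$ maximize $\|A_1w'\|$ over the unit vectors of $U\cap w^\perp$, and put
$$V(x)=\operatorname{span}\{A^TG(x),w,w'\}.$$

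By Lemmas 1 and 2, it suffices to find a small $\varepsilon$ such that $V(x)$ captures $x_*$ whenever $\theta\le\varepsilon$ and $1/8\le\rho\le1+\varepsilon$. Suppose that there are counterexamples, in any dimensions, along a sequence $\varepsilon\to0$. By (9) and (10),
$$\|Au\|^2\le\rho^2/4-\|p\|^2+O(\varepsilon)\le\rho^2/4-(1-\rho/2)^2+O(\varepsilon)=\rho-1+O(\varepsilon).$$
Thus $\rho\to1$, $\|Au\|=O(\varepsilon^{1/2})$ and $\operatorname{dist}(u,U)=O(\varepsilon^{1/4})$. This excludes the case $\dim U\le1$, in which $U\subset V(x)$.

In the other case, $u,w,w'$ are orthonormal up to $o(1)$, and $u$ is within $o(1)$ of a unit vector $u'\in U\cap w^\perp$. Since $\|A_1-A\|\le0.3$ and $Au,Au'\to0$,
$$\|A_1w'\|\ge\|A_1u'\|\ge\|A_1u\|-o(1).$$

Choose a linear map $\Pi:\mathbb R^m\to\mathbb R^5$ of norm at most 1 that is isometric on the span of $A_1u$, $A_1w'$, $G'(x_*)u$, $G'(x_*)w$ and $G'(x_*)w'$. On $B(e_1,3/2)\subset\mathbb R^3$, consider the maps
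$$t\mapsto\Pi\big[G(x+t_1\rho u+t_2w+t_3w')-G(x)\big].$$
Their derivatives are $(1+o(1))$-Lipschitz and tend to zero at the origin. By the Arzelà-Ascoli theorem, a subsequence converges in $C^1$ to a map $\Gamma$ with a 1-Lipschitz derivative. It satisfies the hypotheses of Lemma 5 with $u=e_1$, and
$$\|\Gamma'(0.3e_2)e_3\|\ge\|\Gamma'(0.3e_2)e_1\|.$$

The point $c=(0.1,0.3,0)$ belongs to $B(e_1/2,1/2)$. Lemma 5 gives $\Gamma'(c)e_3=0.1\,Se_3$ and $\Gamma'(c)e_1=Sc$. As $\|c-0.3e_2\|=0.1$, the left-hand side above is at most $0.2$. The right-hand side is at least $\sqrt{0.1}-0.1>0.21$. This is a contradiction. □

The radius $\sqrt2/(\beta L)$ also has a geometric meaning.

**Theorem 3 (The number of solutions).** *Let $\alpha=0$. For $r<\sqrt2$, the ball $B(\bar x,r/(\beta L))$ contains at most $2/(2-r^2)$ admissible solutions. For $r=\sqrt2$ it can contain $n$ of them, even if $F$ is quadratic.*

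*Proof.* Since $\|F(x)\|\ge\rho(x)-\rho(x)^2/2$ on $B(x_*,2)$, distinct admissible solutions are at least 2 apart. The classical packing argument [12] now applies. If $x^1,\dots,x^k$ are such solutions in the ball, then
$$4k(k-1)\le\sum_{i,j}\|x^i-x^j\|^2\le2k^2r^2,$$
which is the stated bound.

For the second assertion, regard matrices as vectors with the Frobenius norm, and set
$$\widehat F(x)=\Big(\frac{2-\|x\|^2}{2\sqrt3},\ \frac{xx^T-\sqrt2\operatorname{diag}(x)}{\sqrt6}\Big). \tag{19}$$
Its zeros are exactly $\sqrt2e_1,\dots,\sqrt2e_n$. Furthermore,
$$\|\widehat F''(h,h)\|^2=\tfrac13\|h\|^4+\tfrac23\|h\|^4,\qquad\|\widehat F'(\sqrt2e_i)h\|^2=\tfrac23h_i^2+\tfrac13\Big(h_i^2+3\sum_{j\ne i}h_j^2\Big)=\|h\|^2.$$
So all $n$ zeros are admissible with $\beta=L=1$, and we take $\bar x=0$. □

## 4. Applications

We now specialize to quadratic systems with zero residual, for which $\theta=\nu=0$. Here both radii of Theorem 1 are the best possible.

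Consider all quadratic maps on $\mathbb R^n$ that have exactly one zero $x_*$, which is admissible and satisfies $\|\bar x-x_*\|\le r/(\beta L)$. Let $\mathcal D_n(r)$ be the least number of evaluations with which a deterministic method locates $x_*$ for each such map. Let $\mathcal R_n(r)$ be the corresponding number for randomized methods with success probability at least $1/2$. Both numbers are at most $n+2$, since $n+1$ evaluations determine $F$.

**Theorem 4.** *For fixed $r$,*
$$\mathcal D_n(r)=O(1)\ \text{ if }r<\sqrt{8/5},\qquad\mathcal D_n(r)\ge n\ \text{ if }r\ge\sqrt{8/5},$$
$$\mathcal R_n(r)=O(\log n)\ \text{ if }r<\sqrt2,\qquad\mathcal R_n(r)\ge n/10\ \text{ if }r>\sqrt2.$$
*The lower bounds hold already for $m\le n^2+n+1$.*

*Proof.* The upper bounds follow from Theorem 1. For the lower bounds take $\bar x=0$.

*Deterministic methods.* For a unit vector $u$ define
$$F_0(x)=\Big(\frac{2\sqrt2}5,\ \frac x{\sqrt5},\ \frac{xx^T}2\Big),\quad g_u=\Big(\frac1{2\sqrt2},\ \frac u{2\sqrt2},\ \frac{uu^T}2\Big),\quad F_u(x)=F_0(x)-\langle x,u\rangle^2g_u. \tag{20}$$
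The third block of $F_u$ vanishes only on the line $\mathbb Ru$. The first two blocks then show that the only zero is $x_*=\sqrt{8/5}\,u$.

With $c=\langle h,u\rangle$,
$$\|F_u''(h,h)\|^2=\tfrac12c^4+\tfrac12c^4+(\|h\|^4-c^4)=\|h\|^4,$$
so $L=1$. For $w\perp u$,
$$F_u'(x_*)u=\Big(-\frac2{\sqrt5},\ -\frac u{\sqrt5},\ 0\Big),\qquad F_u'(x_*)w=\Big(0,\ \frac w{\sqrt5},\ \sqrt{\frac25}\,(uw^T+wu^T)\Big).$$
These vectors are orthogonal and have norms $1$ and $\|w\|$. Hence $\beta=1$.

Answer the first $n-1$ requests of a method according to $F_0$, and choose $u$ orthogonal to all the requested points. The answers are also correct for $F_u$, and every one of these points is at distance at least $\sqrt{8/5}$ from $x_*$.

*Randomized methods.* Let $\mathbb P_0$ be the law of $W=(Z+Z^T)/\sqrt2$, where $Z$ has independent standard normal entries. Let $\mathbb P_i$ be the law obtained by setting $W_{ii}=0$. Append one equation to (19):
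$$F(x)=\big(\widehat F(x),\ \tfrac\kappa2x^TWx\big).$$
Under $\mathbb P_i$, the only zero is almost surely $\sqrt2e_i$, and we may take $\beta=1$. Since $r>\sqrt2$, we can fix $\kappa>0$ so small that $\|F''\|\le L:=r/\sqrt2$ with $\mathbb P_i$-probability at least $4/5$. On that event, $F$ belongs to our class. An evaluation at $x$ reveals no more than $Wx$, and we give the method this vector.

Let $V$ be a fixed subspace and $P=I-P_V$. Under $\mathbb P_0$, the matrix $PWP$ is independent of the restriction of $W$ to $V$. Given this restriction, $W_{ii}$ is therefore normal with variance $2\|Pe_i\|^4$, while its unconditional variance is 2. By Bayes' formula, the density of the restriction under $\mathbb P_i$ relative to $\mathbb P_0$ is the ratio of these two normal densities at zero. It is at most $\|Pe_i\|^{-2}$.

The same bound holds for the answers received by an adaptive deterministic method, as long as $Pe_i\ne0$. Indeed, under either law, the conditional distribution of each answer given the earlier ones is the same as if the points had been fixed beforehand.

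Let $V_j$ be the span of the first $j$ points, $j\le k$. Let $E_{ij}$ be the event that $j$ is the first index with $\|P_{V_j}e_i\|^2>1/2$. This event is determined by the first $j-1$ answers, and on it their relative density is at most 2. Thus $\mathbb P_i(E_{ij})\le2\mathbb P_0(E_{ij})$. Since $\sum_i\|P_{V_k}e_i\|^2\le k$, at most $2k$ of the events occur together, and
$$\frac1n\sum_{i,j}\mathbb P_i(E_{ij})\le\frac{4k}n.$$
A point at distance less than 1 from $\sqrt2e_i$ forces one of the events $E_{ij}$.

Now average over the random choices of the method and condition on $\|F''\|\le L$. We obtain a map in the class for which the success probability is at most $5k/n$. Hence $k\ge n/10$. □

In particular, for $\sqrt{8/5}\le r<\sqrt2$, randomization reduces the cost from at least $n$ evaluations to $O(\log n)$.

## 5. A Hard Test Problem

A smooth modification of (20) shows that Theorem 1(b) needs a restriction on $N$. It also shows that, under (5) alone, the uniqueness radius cannot be reached at subexponential cost.

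**Theorem 5.** *For every $r>\sqrt{8/5}$ there are $c>0$ and $\nu<\infty$ with the following property. For every $n$ and every randomized method with $k$ evaluations, there is a smooth map $F:\mathbb R^n\to\mathbb R^{n^2+n+1}$ such that:*

- *the inequalities (5) and (6) hold on all of $\mathbb R^n$, with $N=\nu\beta L^2$;*
- *$F$ has an admissible zero $x_*$ with $\|\bar x-x_*\|=r/(\beta L)$;*
- *the probability that the method locates $x_*$, or finds any point with $\|F(x)\|<\|F(\bar x)\|$, is at most $ke^{-cn}$.*

*Proof.* Let $\bar x=0$. For a small $\varepsilon$, choose $\ell\ge1$ and a smooth function $\phi:\mathbb R\to[0,1]$ with $|\phi'|,|\phi''|\le\varepsilon$, equal to 0 on $(-\infty,-\ell]$ and to 1 on $[0,\infty)$. Write $t=\langle x,u\rangle$. Put $\chi(x)=\phi(\ln t)\,\phi(\ln(2/\|x\|))$ for $t>0$, and $\chi(x)=0$ otherwise. In the notation (20), define
$$F(x)=F_0(x)-\chi(x)\,t^2g_u.$$

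Near $x_*=\sqrt{8/5}\,u$ we have $F=F_u$, so $F(x_*)=0$ and $\beta=1$. Because $t\le\|x\|$, both $t\|\chi'\|$ and $t^2\|\chi''\|$ are $O(\varepsilon)$. Therefore
$$F''=(1-\chi)F_0''+\chi F_u''+O(\varepsilon).$$
For small $\varepsilon$, the inequality (5) thus holds everywhere with $L=r/\sqrt{8/5}$.

The function $\chi$ is supported in $\{t\ge e^{-\ell},\ \|x\|\le2e^\ell\}$, so $\|F'''\|$ is bounded independently of $n$. This support and the ball $B(x_*,1)$ both lie in the cone
$$\{x\ne0:\ \langle x,u\rangle\ge\delta\|x\|\},\qquad\delta=e^{-2\ell}/2.$$
Outside the cone, the answers are those for $F_0$, and $\|F(x)\|\ge\|F(0)\|$.

Choose $u$ uniformly on the unit sphere. The points that the method requests when it is answered according to $F_0$ are independent of $u$. Each of them lies in the cone with probability at most $e^{-n\delta^2/2}$ [1, Lemma 2.2]. If none does, the run on $F$ is the same and fails. Averaging over $u$ proves the theorem with $c=\delta^2/2$. □

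## 6. Conclusions

For small residuals, the possible loss of rank at distance $1/(\beta L)$ does not limit the convergence radius, provided the Jacobian is Lipschitz on a larger ball. A search with a bounded number of evaluations carries the two-step Gauss-Newton method past that distance. For quadratic systems with zero residual, the exact limits of methods with $o(n)$ evaluations are $\sqrt{8/5}/(\beta L)$ without randomization and $\sqrt2/(\beta L)$ with it. The second is also the radius at which the number of admissible solutions ceases to be bounded.

The constants of the search (4) are very large, and we make no claim about its practical efficiency. We have not proved that (12) and (13) are sharp when $\theta>0$ or $\nu>0$, or for square systems. Under (5) alone and with zero residual, the optimal radius lies between $(1+\varepsilon_0)/(\beta L)$ and $\sqrt{8/5}/(\beta L)$, and its exact value remains open.
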